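# MuRE for Less: How the Entity Domain Determines the Dimensionality of Rule Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

MuRE regions can capture every regular set of closed path rules, without unwanted consequences, once entity embeddings are confined to a box. The known construction uses $(m+1)^m$ coordinates for $m$ relations. In this paper, we ask whether the shape of the entity domain matters, beyond its boundedness. We show that on a box, $m!$ coordinates are necessary in the worst case, up to a polynomial factor. On a suitable polytope, $6m+1$ coordinates always suffice, which is optimal for convex domains up to a constant factor. The polytope can be computed in polynomial time and has one inequality per rule, plus $O(m)$ other constraints. Even TransE regions capture all regular rule bases on suitable convex domains, although they need exponentially many coordinates. Finally, we give a non-recursive rule base that no coordinate-wise model with convex regions can faithfully capture on any convex domain.

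## 1 Introduction

Region-based knowledge graph (KG) embeddings represent each relation as a set of pairs of vectors. Every rule is then either true or false in an embedding, and one can look for an embedding in which precisely the consequences of a given rule base are true. Charpenay and Schockaert (2024) obtained such *faithful* embeddings for regular rule bases, using octagons. They later obtained the same result for the much simpler regions of MuRE (Charpenay and Schockaert, 2025). This required a new ingredient: a domain $Z$ to which all entity vectors belong. Their result holds when $Z$ is a bounded box and fails when $Z=\mathbb{R}^n$.

Both constructions spend a separate coordinate on each potential counterexample, so their dimensionality is prohibitive even for a few dozen relations. We show that for MuRE this cost comes from the box, and that it disappears when $Z$ has a different convex shape.

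We make two contributions. First, we determine the worst-case dimensionality of faithful embeddings, with and without scaling, on boxes and on convex domains (Table 1). Scaling and a well-shaped domain together reduce it to $\Theta(m)$, whereas neither alone avoids exponential growth. To our knowledge, no model was previously known to capture all regular rule bases in polynomial dimension. Second, we show that convex domains have limits: regularity cannot be weakened to the absence of recursion.

| | Boxes | Convex domains |
|---|---|---|
| TransE regions | impossible | $2^{\Theta(m)}$ |
| MuRE regions | $m!$, up to a polynomial factor | $\Theta(m)$ |

Table 1: Worst-case dimensionality needed to faithfully capture a regular rule base with $m$ relations.

## 2 Related Work

Gutiérrez-Basulto and Schockaert (2018) studied which rules can be modelled by arbitrary convex regions. Practical models use simpler regions, as in BoxE (Abboud et al., 2020), ExpressivE (Pavlović and Sallinger, 2023) and octagon embeddings. A common motivation is that TransE (Bordes et al., 2013) ignores the order of relations in a rule body. Limitations of coordinate-wise models have also been identified for $Z=\mathbb{R}^n$ (Charpenay and Schockaert, 2024). These led Pavlović et al. (2024) to use cross-coordinate constraints, which handle some recursive rule bases. We borrow their view of rule bases as grammars, but keep the regions of MuRE (Balazevic et al., 2019) and vary only the domain.

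Dimensionality bounds are known for embedding a given graph (Bhattacharjee and Dasgupta, 2020; Gokhale et al., 2026) and for ontologies without relational composition (Lourenço et al., 2026). Our methods are closer to polyhedral combinatorics. The main construction is in the spirit of extended formulations (Yannakakis, 1991), where auxiliary variables replace exponentially many inequalities. Our lower bound for TransE adapts the hiding set argument (Jeroslow, 1975; Kaibel and Weltge, 2015), and the factorial lower bound uses sign pattern counting (Warren, 1968).

## 3 Region-Based Embedding Models

**Preliminaries** Let $\mathcal{R}$ be a set of $m$ relations. For a non-empty word $w=r_1\cdots r_k$ over $\mathcal{R}$, we write $w\to s$ for the closed path rule
$$r_1(X_0,X_1)\wedge\dots\wedge r_k(X_{k-1},X_k)\to s(X_0,X_k).$$
A rule base $\mathcal{K}$ is a finite set of such rules. Let $L_s$ be the set of words $w$ such that $\mathcal{K}$ entails $w\to s$. Equivalently, $L_s$ consists of the words obtained from $s$ by replacing heads of rules by their bodies, zero or more times.

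**Definition 1** (Regularity). *A rule base is regular if every closed path rule that it entails either has the form $r\to r$ or mentions no relation twice.*

**Regions and Domains** A *coordinate-wise embedding* $\tau$ over a domain $Z\subseteq\mathbb{R}^n$ assigns convex regions $\tau_1(r),\dots,\tau_n(r)\subseteq\mathbb{R}^2$ to each relation $r$. For $\mathbf{x},\mathbf{y}\in Z$, we write $\tau\models r(\mathbf{x},\mathbf{y})$ if $(x_i,y_i)\in\tau_i(r)$ for all $i$. In a *MuRE embedding*, all regions have the form
$$\{(x,y)\mid u^-\le\lambda y-x\le u^+\}$$
with $u^-,u^+,\lambda\in\mathbb{R}$. In a *TransE embedding*, moreover, $\lambda=1$ throughout. A *box* is a product of closed intervals. We allow unbounded intervals, so $\mathbb{R}^n$ is a box.

**Capturing Rules** For $w=r_1\cdots r_k$, a *$w$-path* is a sequence $\mathbf{x}_0,\dots,\mathbf{x}_k\in Z$ with $\tau\models r_j(\mathbf{x}_{j-1},\mathbf{x}_j)$ for all $j$. It is a *counterexample* to $w\to s$ if $\tau\not\models s(\mathbf{x}_0,\mathbf{x}_k)$. The following notions are those of Charpenay and Schockaert (2025).

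**Definition 2** (Faithfulness). *An embedding captures a rule if the rule has no counterexample. It is faithful for $\mathcal{K}$ if it captures exactly the closed path rules that $\mathcal{K}$ entails.*

## 4 Expressivity Results

We start with our main result. All proofs are in Appendix A.

**Proposition 1** (Linear dimensionality). *Every regular rule base $\mathcal{K}$ has a faithful MuRE embedding over a polytope $Z\subseteq\mathbb{R}^n$ with $n\le 6m+1$. The polytope is given by $|\mathcal{K}|+O(m)$ linear constraints, whose coefficients have $O(m^2)$ bits. The embedding and the polytope can be computed in polynomial time.*

The construction stores, in the entity vectors, a certificate that some word cannot be derived. The relations preserve this certificate, and each rule contributes one inequality that checks it. In this way, all counterexamples share the same coordinates. Only the scale factors $1$ and $\frac12$ are used.

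On a box, the coordinates are independent, and almost no sharing is possible.

**Proposition 2.** *Some regular rule bases require $n=\Omega(m!/(m^3\log m))$ in every faithful MuRE embedding over a box. Conversely, $3\,m!+m$ coordinates always suffice on a bounded box.*

This lower bound uses very large rule bases. The next result gives an exponential gap for small ones, which extends to parallelograms ($\kappa=4$) and octagons ($\kappa=8$). It also shows that Proposition 1 is optimal up to a constant factor, and that giving up convexity could save at most a logarithmic factor.

**Proposition 3.** *For each $k\ge1$, there is a regular rule base with $5k+1$ relations and $4k$ rules for which every faithful embedding satisfies:*

*(a) $n\ge 2^k/(2\kappa^2k^2+1)$, if $Z$ is a box and each region is an intersection of at most $\kappa$ half-planes;*

*(b) $n>k/12$, if it is a MuRE embedding and $Z$ is convex;*

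*(c) $n\ge k/\log_2(8k^2+1)$, if it is a MuRE embedding and $Z$ is arbitrary.*

For $k=50$, for instance, we obtain 200 rules that MuRE captures with 1507 coordinates on a polytope. On a box, MuRE, ExpressivE and octagon embeddings all need more than $10^9$.

Given this effect of the domain, is scaling needed at all? It turns out that TransE's insensitivity to order can also be removed by changing the domain. For regular rule bases, scaling is needed only to keep the dimensionality low and the domain bounded.

**Proposition 4.** *The following hold for TransE embeddings.*

*(a) The rule base $\{rs\to t\}$ has no faithful embedding over a box or over a bounded domain.*

*(b) Every regular rule base has a faithful embedding over a polyhedron, with $n\le 4^m(m^2+m+1)+m$.*

*(c) For each $k\ge1$, some regular rule base with $5k+1$ relations and $6k$ rules requires $n\ge2^{k-1}$ over every convex domain.*

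Call a rule base *non-recursive* if its relations can be ordered such that each head comes after all relations in its body. Our positive results do not extend to this class.

**Proposition 5.** *There is a non-recursive rule base that has no faithful coordinate-wise embedding over any convex domain, in any dimension.*

## 5 Conclusions

The entity domain was introduced as a boundedness condition, but its shape makes the difference between factorial and linear dimensionality for MuRE. It also decides whether TransE can capture regular rule bases at all. Comparisons between region-based models should therefore take the domain into account. Proposition 1 further suggests that rules could be injected into a model as linear constraints on its entity vectors.

## Limitations

Our domains depend on the rule base, and the polytope of Proposition 1 has coefficients of very different magnitudes. We make no claim that these embeddings can be learned, and we report no experiments. We consider closed path rules only, without inverse relations, and we do not require a given KG to be embedded alongside the rules.

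## A Proof of Expressivity Results

### A.1 Preliminaries

An embedding is a first-order structure with universe $Z$. If it captures the rules in $\mathcal{K}$, it therefore captures their consequences. If $Z$ is convex, then so is the set of $w$-paths, for every $w$.

When defining regions, we list only the bounds that matter. An unlisted bound always concerns a quantity $\lambda y-x$ that is already bounded by the domain or the listed bounds. We choose it wide enough to be redundant, with $\lambda=1$ unless stated otherwise.

Let $D_s$ be the set of relations occurring in words of $L_s$. These are the relations reachable from $s$ by moving from heads to bodies, including $s$ itself.

In our constructions, we assume that $\mathcal{K}$ contains no rule $r\to r$ and that no two distinct relations entail each other. This loses no generality. We can replace equivalent relations by one representative, which preserves regularity, and give them the same regions afterwards.

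**Lemma 1.** *Under these assumptions, if $\mathcal{K}$ is regular and contains $r_1\cdots r_q\to s$, then $D_{r_1},\dots,D_{r_q}$ are pairwise disjoint subsets of $D_s\setminus\{s\}$.*

*Proof.* We have $L_{r_1}\cdots L_{r_q}\subseteq L_s$, so $D_{r_i}\subseteq D_s$. If two of the sets intersected, some word of $L_s$ would repeat a relation. If $s\in D_{r_i}$, some word of $L_{r_1}\cdots L_{r_q}$ contains $s$, and by regularity this word is $s$. Then $q=1$ and $r_1$ is equivalent to $s$, which we excluded. □

The *product* of several embeddings is obtained by concatenating their coordinates and taking the product of their domains.

**Lemma 2.** *If every word has a path in every factor, then a product captures a rule iff all its factors do. This hypothesis holds whenever the product is faithful for a regular rule base.*

*Proof.* A path in the product is a tuple of paths in the factors. It is a counterexample iff one of its components is. If $w$ has no path, then $ww\to s$ is captured vacuously, and no regular rule base entails this rule. □

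### A.2 Proof of Proposition 1

#### A.2.1 Construction

We use the constants
$$N=2^m,\quad B=m^2N+1,\quad A=B(N+1),\quad M_r=(2A)^{|D_r|}.$$
There are six coordinates $p_r,\ell_r,a_r,e_r,b_r,g_r$ for each relation $r$, and one further coordinate $c$. We treat coordinates as functions on $Z$ and abbreviate
$$P_r=\sum_{t\in D_r}p_t,\quad W_r=\sum_{t\in D_r}\ell_t,\quad F_r=W_r-P_r,\quad T=\sum_{t\in\mathcal{R}}p_t.$$

Informally, a word is laid out on a line and is read up to position $T$. The letters from $D_r$ span $[a_r,e_r]$. Their total length $W_r$ splits into a past part $P_r$ and a future part $F_r$. The value $b_r=1$ asserts that these letters do not form a contiguous subword belonging to $L_r$.

The domain $Z$ is defined by $0\le c\le m+1$, by the following constraints for each relation $r$:
$$0\le p_r\le\ell_r\le N,\qquad a_r,e_r\in[0,N],\qquad b_r\in[0,1], \tag{1}$$
$$T-a_r\le NP_r,\qquad e_r-T\le NF_r, \tag{2}$$
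$$g_r=P_r+W_r-b_r/M_r, \tag{3}$$
and by one inequality for each rule $r_1\cdots r_q\to s$ in $\mathcal{K}$:
$$b_s\le A\sum_{i=1}^q b_{r_i}+BG+H, \tag{4}$$
where
$$G=e_s-a_s-\sum_{i=1}^qW_{r_i},\qquad H=\sum_{i=1}^{q-1}i\,(e_{r_i}-a_{r_{i+1}}).$$

We let $\tau\models r(\mathbf{x},\mathbf{y})$ iff the following conditions hold.

- **(R1)** $\mathbf{x}$ and $\mathbf{y}$ agree on $\ell_t,a_t,e_t,b_t$ for all $t$, and on $p_t$ for all $t\notin D_r$.
- **(R2)** $\frac12g_r(\mathbf{y})-g_r(\mathbf{x})\le0$.
- **(R3)** $c(\mathbf{y})-c(\mathbf{x})\le|D_r|$.

This is a MuRE embedding over a polytope. The claims about size and computation time are immediate from the definitions. Let
$$d_r(\mathbf{x},\mathbf{y})=2P_r(\mathbf{x})+F_r(\mathbf{y}),$$
which is non-negative by (1). Given (R1) and (3), condition (R2) is equivalent to
$$b_r\le M_r\,d_r(\mathbf{x},\mathbf{y}). \tag{5}$$

#### A.2.2 Capturing the Rules

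**Lemma 3.** *The embedding $\tau$ captures every rule $r_1\cdots r_q\to s$ in $\mathcal{K}$.*

*Proof.* Let $\mathbf{x}_0,\dots,\mathbf{x}_q$ be a path for the body. By Lemma 1, the pair $(\mathbf{x}_0,\mathbf{x}_q)$ satisfies (R1) and (R3) for $s$. It remains to show (5).

Write $d=d_s(\mathbf{x}_0,\mathbf{x}_q)$ and $d_i=d_{r_i}(\mathbf{x}_{i-1},\mathbf{x}_i)$. For $t\in D_{r_i}$, the coordinate $p_t$ can only change in step $i$. Hence $d_i=2P_{r_i}(\mathbf{x}_0)+F_{r_i}(\mathbf{x}_q)$, and Lemma 1 gives $\sum_id_i\le d$.

All terms of (4) are constant along the path, so we may bound each at a different point. First, (5) and $|D_{r_i}|<|D_s|$ give
$$A\sum_ib_{r_i}\le A\sum_iM_{r_i}d_i\le\tfrac12M_sd.$$
Second, applying (2) at $\mathbf{x}_i$ gives
$$e_{r_i}-a_{r_{i+1}}\le N\big(F_{r_i}(\mathbf{x}_i)+P_{r_{i+1}}(\mathbf{x}_i)\big)\le N(d_i+d_{i+1})\le Nd,$$
so $H\le m^2Nd$. Third, applying (2) at $\mathbf{x}_0$ and $\mathbf{x}_q$ gives
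$$e_s-a_s\le T(\mathbf{x}_q)-T(\mathbf{x}_0)+Nd\le\sum_iW_{r_i}+Nd.$$
The last step holds because only the $p_t$ with $t\in\bigcup_iD_{r_i}$ change, each by at most $\ell_t$. Thus $G\le Nd$.

Since $BN+m^2N<A\le\frac12M_s$, inequality (4) yields $b_s\le M_sd$. □

#### A.2.3 Excluding Other Rules

Let $w=w_1\cdots w_k$ with $1\le k\le m$. Put $\theta_j=N-2^{m-j}$ and associate position $j$ with the interval $[\theta_{j-1},\theta_j]$. Its length $2^{m-j}$ is a positive integer that exceeds the total length of all later positions. Let $J_r=\{j\mid w_j\in D_r\}$. We define points $\mathbf{x}_0,\dots,\mathbf{x}_k$ as follows.

- $\ell_r$ is the total length of the positions carrying $r$, and $p_r(\mathbf{x}_j)$ is the total length of those among $1,\dots,j$.
- $[a_r,e_r]$ is the smallest interval containing the intervals of all positions in $J_r$. If $J_r=\emptyset$, we set $a_r=N$ and $e_r=0$.
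- $b_r=0$ if $J_r$ is a non-empty set of consecutive positions that spells a word of $L_r$. Otherwise $b_r=1$.
- $g_r$ is given by (3), and $c=0$.

**Lemma 4.** *The points $\mathbf{x}_0,\dots,\mathbf{x}_k$ belong to $Z$.*

*Proof.* Constraints (1) and (3) are clear. For (2), note that $T(\mathbf{x}_j)=\theta_j\in[0,N]$. The first inequality is trivial if $P_r(\mathbf{x}_j)\ge1$. Otherwise $J_r$ has no element $\le j$, so $a_r\ge\theta_j$. The second inequality is symmetric.

Now consider (4). We always have $H\ge-m^2N$. If $J_s=\emptyset$, then $G=-N$. Otherwise $G$ is a non-negative integer, since the $J_{r_i}$ are disjoint subsets of $J_s$. If some $b_{r_i}=1$, the right-hand side of (4) is thus at least $A-BN-m^2N=1$. If $G\ge1$, it is at least $B-m^2N=1$. In both cases (4) holds.

Suppose, then, that all $b_{r_i}=0$ and $G=0$. The intervals $K_i=[a_{r_i},e_{r_i}]$ now tile $[a_s,e_s]$. Writing $|K_i|$ for their lengths, we have
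$$H+q(e_{r_q}-e_s)=\sum_{i=1}^qi\,|K_i|+\sum_{i=1}^q\min K_i-qe_s. \tag{6}$$
If $K_1,\dots,K_q$ appear from left to right, then $H=0$ and $J_s$ spells a word of $L_{r_1}\cdots L_{r_q}$. Hence $b_s=0$ and (4) holds.

Otherwise, compare the right-hand side of (6) with its value when the same tiles are numbered from left to right. By the same identity, that value is $0$. Only the first sum depends on the numbering. The tiles become strictly shorter from left to right, so by the rearrangement inequality, the left-to-right numbering is the unique minimizer of this sum. Both sides of (6) are therefore positive integers. As $e_{r_q}\le e_s$, we get $H\ge1$, and (4) holds again. □

**Lemma 5.** *If $w\notin L_s$, then $\tau$ does not capture $w\to s$.*

*Proof.* First let $|w|=k\le m$, and take the points above. For $r=w_j$, the pair $(\mathbf{x}_{j-1},\mathbf{x}_j)$ clearly satisfies (R1) and (R3). The number $d_r(\mathbf{x}_{j-1},\mathbf{x}_j)$ is an integer. If it is positive, (5) holds. If it is zero, then $J_r=\{j\}$, so $b_r=0$ and (5) holds as well. We thus have a $w$-path.

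Suppose $\tau\models s(\mathbf{x}_0,\mathbf{x}_k)$. By (R1), all letters of $w$ lie in $D_s$. Since $d_s(\mathbf{x}_0,\mathbf{x}_k)=0$, condition (5) gives $b_s=0$. Hence $w\in L_s$, a contradiction.

Now let $|w|>m$. Put $c(\mathbf{x}_j)=\min(j,m+1)$ and set all other coordinates to $0$. This is a $w$-path in $Z$, and its endpoints violate (R3) for every $s$. □

Lemmas 3 and 5 prove Proposition 1.

### A.3 Proof of Proposition 2

**Lower Bound** Fix $s$, and let $\Pi$ be the set of $(m-1)!$ orderings of the other relations. For each $L\subseteq\Pi$, the rule base $\{w\to s\mid w\in L\}$ is regular. The *trace* of a one-dimensional MuRE embedding over an interval is the set of $w\in\Pi$ for which it captures $w\to s$. By Lemma 2, a faithful $n$-dimensional embedding over a box expresses $L$ as an intersection of $n$ traces.

To count traces, fix which ends of the interval are finite. The embedding then has at most $3m+2$ real parameters. The rule $w\to s$ has a counterexample iff one of two linear systems is feasible, one for each bound of $s$. Each system has $m$ unknowns and fewer than $4m$ inequalities, one of them strict. Its coefficients are affine in the parameters.

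By Motzkin's transposition theorem and Cramer's rule, feasibility is determined by the signs of the minors of the augmented matrix. The trace is thus determined by the signs of $m!\,2^{O(m)}$ polynomials of degree at most $m+1$.

Any $S$ real polynomials of degree at most $d$ in $v$ variables take at most $(CdS)^v$ sign vectors in $\{-,0,+\}^S$, for an absolute constant $C$ (Warren, 1968; Pollack and Roy, 1993). There are therefore $2^{O(m^2\log m)}$ traces. If $n$ coordinates suffice for all $L$, then $n\cdot O(m^2\log m)\ge(m-1)!$.

**Counters** For each relation $t$, take a coordinate with domain $[0,2]$. In it, relation $r$ has the region $0\le y-x\le1$ if $t\in D_r$, and $y=x$ otherwise. These $m$ TransE coordinates capture $\mathcal{K}$ by Lemma 1, and every word has a constant path. They provide a counterexample to $w\to s$ whenever $w$ repeats a relation or uses one outside $D_s$.

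For a repetition-free word $w$, let $w[r]$ be the subsequence of its letters that lie in $D_r$. We call $r$ *bad for $w$* if $w[r]\notin L_r$. By Lemma 2, it remains to refute $w\to s$ when $w[s]=w$ and $s$ is bad for $w$, using factors that capture $\mathcal{K}$ and have paths for all words.

**Upper Bound** We follow the strategy of Charpenay and Schockaert (2024, 2025), with different regions. We use one coordinate for each repetition-free word $w=w_1\cdots w_k$. There are fewer than $3\,m!$ such words.

Let $\phi_j(y)=2y+j$. For $u=w_{j_1}\cdots w_{j_l}$, let $\Phi_u=\phi_{j_1}\circ\dots\circ\phi_{j_l}$, which is the identity if $u$ is empty. For $y\ge0$, inserting a letter into $u$ increases $\Phi_u(y)$ by at least $1$. So does sorting an adjacent pair that is out of order, since $\phi_i(\phi_j(y))-\phi_j(\phi_i(y))=j-i$.

The domain is $[0,h]$ with $h=\Phi_w(1)$. Relation $r$ has the region $x\le f_r(y)$, where
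$$f_r(y)=\begin{cases}\Phi_{w[r]}(y)-y/h&\text{if $r$ is bad for $w$,}\\ \Phi_{w[r]}(y)&\text{otherwise.}\end{cases}$$
Each $f_r$ is increasing and non-negative on $[0,\infty)$. In particular, every word has a constant path at $0$.

To capture a rule $r_1\cdots r_q\to s$ of $\mathcal{K}$, it suffices that $f=f_{r_1}\circ\dots\circ f_{r_q}$ is at most $f_s$ on $[0,h]$. By Lemma 1, $u=w[r_1]\cdots w[r_q]$ consists of distinct letters of $w[s]$. Moreover, $f\le\Phi_u$.

- If $u\ne w[s]$, then $f\le\Phi_{w[s]}-1\le f_s$.
- If $u=w[s]$ and $s$ is not bad, then $f\le\Phi_u=f_s$.
- If $u=w[s]$ and $s$ is bad, then some $r_i$ is bad. Every map $\Phi_v$ has slope at least $1$ and satisfies $\Phi_v(y)\ge y$. Bounding the other factors of $f$ by these maps gives $f(y)\le\Phi_u(y)-y/h=f_s(y)$.

Finally, let $x_k=1$ and $x_{j-1}=\phi_j(x_j)$. For $r=w_j$, either $w[r]=r$ and $f_r=\phi_j$, or $\Phi_{w[r]}\ge\phi_j+1$. In both cases $f_r\ge\phi_j$ on $[0,h]$, so we have a $w$-path. If $w[s]=w$ and $s$ is bad, then $x_0=h>f_s(x_k)$, as required. □

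### A.4 Proof of Proposition 3

We use relations $c_i,C_i,d_i,E_i,A_i$ for $i\in[k]=\{1,\dots,k\}$, and $s$. For $I\subseteq[k]$, let $u_I$ be the word of length $k$ whose $i$th letter is $c_i$ if $i\in I$ and $C_i$ otherwise. Define $v_I$ in the same way from $d_i$ and $E_i$. For each $i$, we take the rules
$$c_i\to C_i,\qquad d_i\to E_i,\qquad u_{\{i\}}\to A_i,\qquad A_iv_{\{i\}}\to s.$$
This rule base is regular, and $u_Iv_J\in L_s$ iff $I\cap J\ne\emptyset$.

Let $\tau$ be faithful. For each $I$, choose a counterexample to $u_Iv_{[k]\setminus I}\to s$. Let $\mathbf{x}_I,\mathbf{y}_I,\mathbf{z}_I$ be its first, middle and last point. If $i\in I$, then $\tau\models A_i(\mathbf{x}_I,\mathbf{y}_I)$. If $i\notin I$, the second half of the path is a $v_{\{i\}}$-path, so the fourth rule excludes $A_i(\mathbf{x}_I,\mathbf{y}_I)$. Hence
$$\{i\mid\tau\models A_i(\mathbf{x}_I,\mathbf{y}_I)\}=I. \tag{7}$$

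An arrangement of $l$ lines in the plane has at most $2l^2+1$ cells, edges and vertices in total. In one coordinate, the regions of $A_1,\dots,A_k$ therefore allow at most $2\kappa^2k^2+1$ membership patterns. For MuRE we have $\kappa=2$, and (7) gives $(8k^2+1)^n\ge2^k$. This proves (c).

If $Z$ is a box, Lemma 2 shows that each coordinate captures the rule base on its own. It also shows that each rule $u_Iv_{[k]\setminus I}\to s$ is refuted by some coordinate. The argument for (7) applies within that coordinate, which must thus realize the pattern $I$. Hence $n(2\kappa^2k^2+1)\ge2^k$, proving (a).

For (b), each pair $(\mathbf{x}_I,\mathbf{z}_I)$ violates one of the $2n$ inequalities defining $s$. Choose a family $\mathcal{F}$ of at least $2^k/(2n)$ sets $I$ for which the same inequality is violated. Write $\xi_I=(\mathbf{x}_I,\mathbf{y}_I,\mathbf{z}_I)\in\mathbb{R}^{3n}$. For each $i$, the sets
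$$\{\xi_I\mid I\in\mathcal{F},\,i\in I\}\quad\text{and}\quad\{\xi_I\mid I\in\mathcal{F},\,i\notin I\}$$
have disjoint convex hulls. Indeed, by convexity, a common point $(\mathbf{x},\mathbf{y},\mathbf{z})$ would satisfy $A_i(\mathbf{x},\mathbf{y})$, admit a $v_{\{i\}}$-path from $\mathbf{y}$ to $\mathbf{z}$, and violate $s(\mathbf{x},\mathbf{z})$.

Choose a hyperplane strictly separating the two sets, for each $i$. The points $\xi_I$ with $I\in\mathcal{F}$ lie in distinct open cells of this arrangement, and there are at most $\sum_{j\le3n}\binom kj$ such cells. If $n\le k/12$, Hoeffding's inequality gives
$$\frac{2^k}{2n}\le\sum_{j\le k/4}\binom kj\le2^ke^{-k/8}.$$
Then $e^{k/8}\le k/6$, contradicting $e^{k/8}\ge ek/8$. □

### A.5 Proof of Proposition 4

**Part (a)** In a faithful embedding, all powers of every relation have paths (Lemma 2). In any coordinate that is bounded on $Z$, each interval $[u^-,u^+]$ must therefore contain $0$. If $Z$ is bounded, $s$ is thus reflexive, and $r\to t$ is captured.

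If $Z$ is a box, consider a coordinate with domain $I$, in which $r$ and $s$ have intervals $U_r$ and $U_s$. The displacements of $rs$-paths form the set $(U_r+U_s)\cap(I-I)$. For unbounded $I$, this follows by starting far enough from the boundary. For bounded $I$, both intervals contain $0$, so a displacement can be split into two steps in the same direction. The set is symmetric in $r$ and $s$, so $sr\to t$ is captured.

**Part (b)** We take the product of the counters from Appendix A.3 with one factor for each pair $W,S\subseteq\mathcal{R}$. This factor serves all words whose set of letters is $W$ and whose set of bad relations is $S$. Write $D'_r=D_r\cap W$. The factor has at most $m^2+m+1$ coordinates:

- $p_t\in[0,1]$ for $t\in W$;
- $o_{tt'}\in[0,1]$ for distinct $t,t'\in W$, subject to $o_{tt'}\le p_t+1-p_{t'}$;
- an unconstrained coordinate $h$;
- $g_r=\sum_{t\in D'_r}p_t-h$ for $r\in\mathcal{R}$.

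Call a rule $r_1\cdots r_q\to s$ of $\mathcal{K}$ *critical* if $s\in S$, no $r_i$ is in $S$, and $D'_s=\bigcup_iD'_{r_i}$. For each critical rule, we add the domain constraint
$$\sum_{i<j}\ \sum_{t\in D'_{r_j}}\ \sum_{t'\in D'_{r_i}}o_{tt'}\ge1. \tag{8}$$
Factors with an empty domain are discarded.

Write $\Delta$ for the change from $\mathbf{x}$ to $\mathbf{y}$. Relation $r$ requires $\Delta o_{tt'}=0$ for all $t,t'$, as well as $\Delta p_t=0$ for $t\notin D_r$, and $0\le\Delta h\le|D_r|$. If $r\in S$, it also requires $\delta_r\ge1/m^2$, where
$$\delta_r=|D'_r|-\Delta g_r=\Delta h+\sum_{t\in D'_r}\big(p_t(\mathbf{x})+1-p_t(\mathbf{y})\big).$$
These are TransE regions. Every word has a path: keep $p$ and $o$ fixed and increase $h$ by $1$ in each step.

Consider a path $\mathbf{x}_0,\dots,\mathbf{x}_q$ for the body of a rule $r_1\cdots r_q\to s$ in $\mathcal{K}$. By Lemma 1, we only need to check that $\delta_s\ge1/m^2$ when $s\in S$. Evaluating $\delta_{r_i}$ on step $i$, we have
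$$\delta_s=\sum_i\delta_{r_i}+\Big|D'_s\setminus\bigcup_iD'_{r_i}\Big|,$$
where all terms are non-negative. This settles the non-critical rules. For a critical rule, (8) gives $i<j$, $t\in D'_{r_j}$ and $t'\in D'_{r_i}$ with $o_{tt'}\ge1/m^2$. Then
$$\frac1{m^2}\le p_t(\mathbf{x}_i)+1-p_{t'}(\mathbf{x}_i)=p_t(\mathbf{x}_0)+1-p_{t'}(\mathbf{x}_q)\le\delta_s.$$

Now let $w=w_1\cdots w_k$ be repetition-free, with $w[s]=w$ and $s$ bad. In the factor that serves $w$, set $h=0$. Set $o_{tt'}=1$ if $t$ precedes $t'$ in $w$, and $p_t(\mathbf{x}_j)=1$ if $t$ is among the first $j$ letters. All other values of $o$ and $p$ are $0$.

These points satisfy $o_{tt'}\le p_t+1-p_{t'}$. If (8) failed for a critical rule $r_1\cdots r_q\to s'$, we would have $w[s']=w[r_1]\cdots w[r_q]\in L_{s'}$, contradicting $s'\in S$. In step $j$, with $r=w_j$, we have $\delta_r=|D'_r|-1$. This is at least $1$ unless $w[r]=r$, in which case $r\notin S$. We thus have a $w$-path. Its endpoints give $\delta_s=0$, so it is a counterexample to $w\to s$.

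**Part (c)** For each $i\in[k]$, take the rules
$$a_i\to A_i,\quad a'_i\to A_i,\quad c_i\to C_i,\quad c_iA_i\to C_i,\quad c_ia_ia'_i\to C_i,$$
$$C_1\cdots C_{i-1}\,c_iA_i\,C_{i+1}\cdots C_k\to s.$$
This rule base is regular. For $I\subseteq[k]$, let $w_I$ consist of $k$ blocks, where block $i$ is $c_ia_ia'_i$ if $i\in I$ and $c_i$ otherwise. Every word of $L_s\setminus\{s\}$ contains, for some $i$, exactly one of $A_i,a_i,a'_i$. Hence $w_I\notin L_s$.

If $2n<2^k$, there are $I\ne J$ such that counterexamples to $w_I\to s$ and $w_J\to s$ violate the same inequality of $s$. Traverse the two paths block by block and follow their midpoint, which stays in $Z$. Steps common to both blocks are taken simultaneously, so the midpoint makes a step of the same relation.

If only one of the blocks contains $a_ia'_i$, the other path waits during these two steps. The midpoint then moves by the average of two displacements that are allowed for $A_i$. For TransE regions, this is a single $A_i$-step.

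We obtain a path whose blocks are $c_i$, $c_ia_ia'_i$ or $c_iA_i$, with at least one of the last kind. Its word belongs to $L_s$, yet its endpoints violate the chosen inequality. This is a contradiction. □

### A.6 Proof of Proposition 5

**Lemma 6.** *In a coordinate-wise embedding over a convex domain, suppose that a relation holds for the pairs of vectors*
$$(o,p),\ (o,p'),\ (p,q),\ (p',q'),\ (q,z),\ (q',z). \tag{9}$$
*Then it also holds for $(\xi,\eta)$, where*
$$\xi=\tfrac15(2o+p+q+q'),\qquad\eta=\tfrac15(p+p'+q'+2z).$$

*Proof.* Fix a coordinate, and let $P=p'-p$ and $Q=q'-q$ in that coordinate. For $\alpha,\beta\in[-1,1]$ and $\gamma\in[0,1]$, combine the six pairs with weights
$$\tfrac15(1-\alpha,\ 1+\alpha,\ 1-\gamma,\ \gamma,\ 1-\beta,\ 1+\beta).$$
The result is $(\xi,\eta)+\frac15(\gamma P+\beta Q,\ \alpha P-(1-\gamma)Q)$.

If $|Q|\le|P|$, take $\beta=\gamma=0$ and choose $\alpha$ with $\alpha P=Q$. Otherwise take $\alpha=0$, $\gamma=1$ and $\beta=-P/Q$. In each coordinate, $(\xi,\eta)$ is thus a convex combination of points of the region. □

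We define a graph with nodes $U_i,V_i,o_i,p_i,p'_i,q_i,q'_i,z_i$ for $i=1,\dots,9$, followed by $V_{10}$. We number them $0,\dots,72$ in this order. For each $i$, the six pairs (9) with index $i$ are edges labelled $B$. The other edges are:

| | Label $E$ | Label $F$ |
|---|---|---|
| $i\le8$ | from $U_i$ to $o_i,p_i,q_i,q'_i$; from $V_i$ to $p'_i$ | from $p_i,p'_i,z_i$ to $U_{i+1}$; from $q'_i$ to $V_{i+1}$ |
| $i=9$ | from $U_9$ to $p_9$; from $V_9$ to $o_9,p_9,q_9,q'_9$ | from $p_9,p'_9,q'_9,z_9$ to $V_{10}$ |

All edges lead to a higher number. For each edge from $j$ to $l$ with label $X$, the rule base contains $t_{j+1}\cdots t_l\to X$. It also contains $(EBF)^9\to s$. This rule base is non-recursive.

It entails $t_1\cdots t_{72}\to s$ iff the graph has a walk labelled $(EBF)^9$ from $U_1$ to $V_{10}$. For $i\le8$, every $EBF$-walk from $U_i$ ends in $U_{i+1}$, and no $EBF$-walk starts in $U_9$. The rule is therefore not entailed.

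Now let $\tau$ be a coordinate-wise embedding over a convex domain that captures the rule base. Take any $t_1\cdots t_{72}$-path and identify its points with the nodes. Every edge then satisfies the relation it is labelled with.

Define $\xi_i,\eta_i$ as in Lemma 6, and put $\mu_i=(4/5)^{i-1}$ and $y_i=\mu_iU_i+(1-\mu_i)V_i$. For $i\le8$, convexity and Lemma 6 show that
$$y_i,\quad\mu_i\xi_i+(1-\mu_i)p'_i,\quad\mu_i\eta_i+(1-\mu_i)q'_i,\quad y_{i+1}$$
is an $EBF$-path. Since $\mu_9<1/5$, the pair $(y_9,\xi_9)$ is a convex combination of $E$-edges, with weight $\mu_9$ on $(U_9,p_9)$. Hence $y_9,\xi_9,\eta_9,V_{10}$ is an $EBF$-path as well.

Together, these form an $(EBF)^9$-path from $y_1=U_1$ to $V_{10}$, so $\tau\models s(U_1,V_{10})$. Thus $\tau$ captures $t_1\cdots t_{72}\to s$ and is not faithful. □
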